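# Closing the Integrality Gap of Random Euclidean Simple Plant Location Instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the *Simple Plant Location Problem* on $n$ uniformly random points in a square, with Euclidean assignment costs and a common fixed cost. Suppose that the fixed cost makes the natural number $K$ of open facilities tend to infinity, with $K=o(n/\log n)$. Ahn, Cooper, Cornuéjols and Frieze found that the linear programming bound in this model falls short by about 0.189%. We show that one fixed (very large) level of the Sherali–Adams hierarchy asymptotically closes the whole of this gap. Only multiple-choice disjunctions are needed, and a single round of them already closes a positive fraction. In contrast, for every fixed $k$, part of the gap survives all valid inequalities on at most $k$ clients, together with all $(p,q)$ and aggregated mixed-integer rounding inequalities with $q\le k$. A branch-and-cut algorithm that uses these inequalities and branches on location variables needs $(n/K)^{\Omega(K)}$ nodes. The inequalities on at most four clients, together with the odd cycle inequalities, asymptotically close none of the gap.

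**Keywords:** facility location; probabilistic analysis; branch-and-cut; Sherali–Adams hierarchy

## 1 Introduction

An instance of the *Simple Plant Location Problem* (SPLP) has facilities $i\in I$ with fixed costs $f_i$, clients $j\in J$, and assignment costs $c_{ij}$. Balinski's formulation [5] is

$$\min\ \sum_{i\in I}f_iy_i+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}$$

subject to

$$\sum_{i\in I}x_{ij}=1\quad(j\in J),\qquad 0\le x_{ij}\le y_i\le1\quad(i\in I,\ j\in J),\tag{1}$$

with all variables integral. We write OPT for the optimal cost and LP for the bound obtained without integrality. A stronger bound $B$ *closes* the fraction $(B-\mathrm{LP})/(\mathrm{OPT}-\mathrm{LP})$ of the gap.

Galli, Letchford and Miller [11] gave separation algorithms for several families of cutting planes, and raised the question of which families are useful. We study this question in the Euclidean model of Ahn *et al.* [2]. Here $I=J$ consists of $n$ independent uniform points in the unit square, $c_{ij}$ is the Euclidean distance, and every facility has the same fixed cost $F_n$. Throughout, we assume that

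$$K:=(n/F_n)^{2/3}\to\infty,\qquad K=o(n/\log n).\tag{2}$$

Fixed and assignment costs balance when the number of open facilities is of order $K$. The range (2) includes the usual choice $F_n=\Theta(\sqrt n)$.

In this model, good integer solutions resemble a honeycomb, whereas the relaxation covers the square fractionally with discs. The resulting gap is about 0.189%. We prove that the following hold almost surely as $n\to\infty$.

- All valid inequalities on at most four clients, together with all odd cycle inequalities, close a vanishing fraction of the gap (Theorem 1). This covers both families that are separated exactly in Section 3 of [11].
- For every fixed $k$, a positive fraction survives all valid inequalities on at most $k$ clients, together with all generalised aggregated mixed-integer rounding inequalities with $q\le k$ (Theorem 2). Branching on location variables then takes $(n/K)^{\Omega(K)}$ nodes (Theorem 3).
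- One round of the multiple-choice disjunctive cuts of [11] closes a positive fraction (Theorem 4).
- There is an absolute constant $\ell$ such that imposing these disjunctions consistently on all sets of $\ell$ clients closes a fraction $1-o(1)$. The same is therefore true of level $\ell$ of the Sherali–Adams hierarchy (Theorem 5).

The last statement is the main result. The level does not depend on the accuracy required. Thus one linear program of polynomial size, whose constraints do not depend on the costs, is asymptotically exact. Our value of $\ell$ is enormous, so the result concerns the strength of relaxations and does not give a practical algorithm.

Section 2 reviews earlier work, and Section 3 rescales the model. Section 4 contains the negative results and Section 5 the positive ones. Section 6 lists some open problems.

We write $s^+=\max\{s,0\}$, $d(u,S)$ for the distance from a point $u$ to a set $S$, and $[\cdot]$ for an indicator. A *$k$-client inequality* is any valid inequality in which the $x$ variables of at most $k$ clients appear. Its $y$ coefficients are unrestricted.

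## 2 Literature Review

### 2.1 Valid inequalities and disjunctions

Let $T$ be a set of $p$ clients, let $1<q<p$, and suppose that $r=p\bmod q$ is non-zero. Let $E\subseteq I\times T$ be such that the degree $\deg(i)$ of each facility is a multiple of $q$. The *generalised aggregated mixed-integer rounding* (AMIR) inequality is

$$\sum_{(i,j)\in E}x_{ij}\le r\sum_{i\in I}\frac{\deg(i)}q\,y_i+\lfloor p/q\rfloor(q-r).\tag{3}$$

These inequalities include or dominate Aardal's $(p,q)$ inequalities [1], the circulant and odd cycle inequalities, and their replicated versions [11]. An *odd cycle* inequality is the case in which $q=2$ and $E$ is a cycle through $p$ clients and $p$ facilities. Facets on three clients were given by Cho *et al.* [8]. See [12, 10] for later work on facets and separation.

Each client $t$ gives a *multiple-choice* disjunction $\bigvee_{i\in I}(x_{it}=1)$ in the sense of Balas [4]. The cuts derived from one such disjunction can be separated in polynomial time, and they imply the replicated circulant inequalities [11].

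Level $\ell$ of the Sherali–Adams hierarchy [19] multiplies the constraints (1) by all products of at most $\ell$ variables or their complements, and then linearises.

### 2.2 Geometric and random instances

Fejes Tóth [9] proved that the honeycomb is optimal for continuous location problems in the plane, and Papadimitriou [17] used the honeycomb to analyse random median problems. Ahn *et al.* [2] determined the asymptotic gap of the linear programming relaxation. They also proved, under various assumptions, that branch-and-bound needs a superpolynomial number of nodes. We know of no earlier analysis of cutting planes in their Euclidean model.

The closest counterpart of Theorems 2 and 3 is due to Pegden and Sevekari [18]. They showed that combs of bounded size leave a gap on random Euclidean travelling salesman instances, and deduced exponential lower bounds for branch-and-cut.

Over all metric instances, the worst ratio of OPT to LP is $1.463\ldots$ (see [15]). Euclidean instances in the plane admit an approximation scheme [3], but it is a geometric dynamic program that changes with the accuracy.

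## 3 Preliminaries

Let $H$ be the regular hexagon with circumradius 1, and let $A=3\sqrt3/2$ be its area. Define

$$\lambda=\int_0^1\sqrt{\tfrac34+\tfrac14t^2}\,dt=\tfrac12+\tfrac38\ln3=0.91197\ldots,$$

$$f=\lambda A/3=0.78979\ldots,\qquad R=(3f/\pi)^{1/3}=0.91025\ldots$$

The number $\lambda$ is the mean distance from the centre of $H$ to a point of a side. Hence $\int_H|u|\,du=2\lambda A/3$, and

$$f+\int_H|u|\,du=\lambda A.\tag{4}$$

Put $L=(fn/F_n)^{1/3}$, so that $L^2=\Theta(K)$. Dilate the square to $Q=[0,L]^2$ and multiply the objective by $L^3/n$. Every facility now costs $f$, and $c_{ij}=w|i-j|$, where $w=L^2/n$ is the *weight* of a client.

Let $\delta$ be the reciprocal of a positive integer. The *$\delta$-grid* is a tiling of the plane by equal squares, of side between $\delta/2$ and $\delta$, such that $Q$ is a union of squares. By (2), the Chernoff bound and the Borel–Cantelli lemma, the following holds almost surely.

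**(E1)** For every fixed $\delta$, the weight of each grid square in $Q$ is $1+o(1)$ times its area, uniformly over the squares.

Taking $\delta$ arbitrarily small gives a second property.

**(E2)** Uniformly over 2-Lipschitz functions $h:\mathbb R^2\to[0,1]$, we have $w\sum_jh(j)=\int_Qh+o(L^2)$. The error is $o(1)$ if the support of $h$ has bounded diameter. Likewise, the weight of a convex subset of $Q$ of bounded diameter is its area plus $o(1)$.

From now on we assume (E1). No other property of the random points is used.

For a point $(x,y)$ satisfying (1), define the *defect* of client $j$ by

$$e_j=\sum_{i\in I}\Big((R-|i-j|)^+(y_i-x_{ij})+(|i-j|-R)^+x_{ij}\Big)\ \ge0 .$$

The cost of the point equals

$$RL^2+w\sum_je_j+\sum_iy_i\Big(f-w\sum_j(R-|i-j|)^+\Big).$$

Since $\int(R-|u|)^+du=f$, property (E2) gives

$$(1+o(1))\,\mathrm{cost}(x,y)\ \ge\ RL^2+w\sum_je_j.\tag{5}$$

In this scaling, the classical asymptotics [2, 17] read

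$$\mathrm{LP}=(R+o(1))L^2,\qquad \mathrm{OPT}=(\lambda+o(1))L^2.\tag{6}$$

Our arguments also prove (6) throughout the range (2). The estimate for LP follows from (5) and Theorem 1. For the upper bound on OPT, tile the plane with copies of $H$. For each hexagon meeting $Q$, open a facility in the grid square of $Q$ nearest to its centre. Then use (4) and (E2), and let $\delta\to0$. The lower bound on OPT follows from Theorem 5, whose proof does not use (6).

## 4 Inequalities on Few Clients

We first construct fractional solutions in the whole plane, and then transfer them to the instance.

### 4.1 Profiles

A *profile* is a pair $(\xi,\eta)$, where $\xi$ is a probability density on the unit disc and $0<\eta\le1/2$. Its *cost* is $f\eta+\int|u|\xi(u)\,du$. It is *$k$-realisable* if, for every set $T$ of at most $k$ points in the plane, there is a random map $\varphi:T\to\mathbb R^2$ such that:

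- $\varphi(t)-t$ has density $\xi$ for each $t\in T$;
- the expected number of points of the set $\varphi(T)$ in any region is at most $\eta$ times its area.

Taking $|T|=1$ shows that $\xi\le\eta$ almost everywhere. A *transversal* is a set $O\subseteq I$ with exactly one point in each grid square in $Q$.

**Lemma 1** *Let $(\xi,\eta)$ be a $k$-realisable profile of cost $c$, and fix $\delta\le1/10$. For every transversal $O$ of the $\delta$-grid, there is a point satisfying (1) and all $k$-client inequalities, with $y_i=0$ for $i\notin O$, whose cost is at most $(c+2\delta)L^2+O(L)$. It also satisfies*

$$\sum_i\min\{x_{ij},\,y_i-x_{ij}\}\ \ge\int\min\{\xi,\eta-\xi\}\qquad(j\in J).\tag{7}$$

*The constraints (1), the $k$-client inequalities and (7) remain satisfied if some $y$ variables are raised to 1.*

**Proof.** Let $Q^+$ be the set of points within distance 1 of $Q$. For $z\in Q^+$, project $z$ onto $Q$, and let $o(z)$ be the member of $O$ in the square reached. Set

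$$y_i=\eta\cdot\mathrm{area}(o^{-1}(i)),\qquad x_{ij}=\int_{o^{-1}(i)}\xi(z-j)\,dz.$$

Then $y_i\le\eta(1+\delta)^2\le1$, and (1) and (7) follow. The cost bound holds because $|o(z)-j|\le|z-j|+2\delta$.

Given a non-empty set $T$ of at most $k$ clients, assign each $t\in T$ to $o(\varphi(t))$. The assignment probabilities are the $x_{it}$, and facility $i$ is used with probability at most $y_i$. Open further facilities at random, so that $i$ is open with probability exactly $y_i$, and assign the other clients to any open facility. The mean of this random solution agrees with $(x,y)$ in the $y$ variables and in the $x$ variables of $T$. So every valid inequality on $T$ holds. The same argument works after $y$ is raised. □

### 4.2 Four clients and odd cycles

We use the isodiametric inequality [6]: a planar set of diameter at most $2R$ has area at most $\pi R^2$.

**Lemma 2** *Let $\xi$ be uniform on the disc of radius $R$, and let $\eta=1/(\pi R^2)$. This profile has cost $R$ and is 4-realisable.*

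**Proof.** The cost is $R/3+2R/3$. Let $|T|\le4$. For non-empty $X\subseteq T$, let $Z_X$ be the set of points $z$ such that the members of $T$ within distance $R$ of $z$ are exactly those of $X$. Put $u_X=\eta\cdot\mathrm{area}(Z_X)$, so that $\sum_{X\ni t}u_X=1$ for each $t\in T$. It suffices to find a random partition of $T$ in which $X$ is a block with probability $u_X$. Each block $X$ can then be sent to a uniform point of $Z_X$.

Two subsets of $T$ of size at least two can be disjoint only if they are complementary pairs. Let $\mathcal F$ consist of all subsets of size at least two, except that of two complementary pairs we keep just one, with the larger value of $u$. Any two members of $\mathcal F$ intersect. Hence $\bigcup_{X\in\mathcal F}Z_X$ has diameter at most $2R$, and $\sum_{X\in\mathcal F}u_X\le1$.

Select at most one member of $\mathcal F$ as a block, taking $X$ with probability $u_X$. If $X$ has a complementary pair, make that a block too, with conditional probability $u_{T\setminus X}/u_X$. Make all remaining points singletons. Blocks of size at least two now have the right probabilities, and the equations $\sum_{X\ni t}u_X=1$ show that the singletons do as well. □

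**Theorem 1** *Under (2), almost surely, the bound obtained by adding all 4-client and all odd cycle inequalities to (1) is $(R+o(1))L^2$. These inequalities therefore close a vanishing fraction of the gap.*

**Proof.** Apply Lemma 1 to the profile of Lemma 2, and average over all transversals. The number of points in each square tends to infinity, so eventually $y_i\le1/3$ for all $i$. In an odd cycle inequality on a set $S$ of $p$ facilities,

$$\sum_{(i,j)\in E}x_{ij}-\sum_{i\in S}y_i\le\sum_{i\in S}y_i\le p/3\le\lfloor p/2\rfloor .$$

So these inequalities hold too. Since $\delta$ is arbitrary, the bound is at most $(R+o(1))L^2$. Inequality (5) gives the reverse estimate. □

### 4.3 Any fixed number of clients

For larger $k$ we perturb the honeycomb. Let $\Lambda$ be the set of centres of a tiling by copies of $H$, rotated and translated uniformly at random. Neighbouring points of $\Lambda$ are $\sqrt3$ apart. The intensity of $\Lambda$, that is, its expected number of points per unit area, is $\eta_0=1/A$. Assigning each client to its nearest point of $\Lambda$ gives a profile $(\xi_0,\eta_0)$, whose cost is $\lambda$ by (4).

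Fix a finite set $T$. A *variation* is a random set of facilities with constant intensity $\eta_0$, together with an assignment $\varphi$ of $T$ to it. Its *effect* on $t$ is the density of $\varphi(t)-t$ minus $\xi_0$. When variations are mixed, their effects combine linearly. In particular, an effect can be scaled down by mixing with the honeycomb.

The next lemma moves a client's assignment outwards, in any prescribed manner.

**Lemma 3** *Let $0.9\le a<b\le0.95$ and $B>0$. There is an $\varepsilon>0$, depending only on $a,b,B$, with the following property. Let $t\in T$, and let $\psi,\psi'\le B$ be probability densities supported on $\{0.9\le|u|\le a\}$ and $\{b\le|u|\le0.95\}$, respectively. Then some variation has effect $\varepsilon(\psi'-\psi)$ on $t$ and no effect on the other clients.*

**Proof.** Take $t$ as the origin. For $r,r'\in[0.9,0.95]$, let

$$\alpha(r,r')=\arccos\frac{r^2+r'^2-3}{2rr'}.$$

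On this compact range, $\alpha$ is smooth and both partial derivatives are strictly negative. A *step* is a pair of points $z,z'$ with polar coordinates $(r,\theta)$ and $(r',\theta+\alpha(r,r'))$, where $r<r'$. Note that $|z-z'|=\sqrt3$.

An open unit disc contains at most two points of $\Lambda$. So $\Lambda$ contains at most one step, and if it contains $(z,z')$ then $t$ is assigned to $z$. Ordered pairs of neighbours in $\Lambda$ have constant density with respect to the position of $z$ and the direction of $z'-z$. The derivative of $r'$ with respect to that direction has absolute value at most $\sqrt3$. Hence the density of steps in $\Lambda$, with respect to $d\theta\,dr\,dr'$, is at least some absolute constant $c_0>0$. Any measure on steps with density at most $c_0$ can therefore be implemented, by reassigning $t$ from $z$ to $z'$ with a suitable conditional probability.

We now join $\psi$ to $\psi'$ by a random chain $z_0,\dots,z_{N+1}$ of steps. Let $s$ be uniform on $[a,(a+b)/2]$. For $1\le m\le N$, let $r_m-s$ be independent and uniform on the $m$th of $N$ equal parts of $[0,(b-a)/2]$. Fix $r_0\in[0.9,a]$ and $r_{N+1}\in[b,0.95]$, and consider the total angle

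$$\Gamma=\sum_{m=0}^N\alpha(r_m,r_{m+1}).$$

With the offsets $r_m-s$ held fixed, $-\partial\Gamma/\partial s$ lies between two positive constants times $N$. Choose $N$ so large that $\Gamma$ sweeps through more than $2\pi$ as $s$ varies. Then $\Gamma\bmod2\pi$ has a density $\chi$ that is bounded below by a positive constant, uniformly in $r_0$ and $r_{N+1}$.

A chain is determined by its radii and its initial angle $\theta_0$. Give it the density

$$r_0\,\psi(z_0)\;r_{N+1}\,\psi'(z_{N+1})\,/\,\chi(\Gamma)$$

with respect to $d\theta_0\,dr_0\,dr_{N+1}$ times the law of $(r_1,\dots,r_N)$. Its end points then have densities $\psi$ and $\psi'$. The displayed density is bounded, so is the density of $(r_1,\dots,r_N)$, and each $\theta_m-\theta_0$ depends only on the radii. So each step of the chain has a bounded density.

Add the laws of the $N+1$ steps, and multiply by an $\varepsilon$ small enough that the resulting density is at most $c_0$. When this measure is implemented, the intermediate terms cancel and the effect is $\varepsilon(\psi'-\psi)$. □

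Reassignment alone cannot move a client inwards. However, if only $k$ clients are observed, we can do so by exchanging the positions of facilities in two different outcomes.

**Proposition 1** *For every $k$, there is a $k$-realisable profile $(\xi,\eta_0)$ of cost less than $\lambda$, with $\xi=\xi_0$ on $\{|u|<0.9\}$.*

**Proof.** Let $|T|\le k$, let $\mu=(10k)^{-2}$, and let $\Delta_m=(\mu/200)^m$. For some $0\le m<k^2$, no two points of $T$ are at a distance in $(\Delta_{m+1},\Delta_m]$. Put $v=\mu\Delta_m\le1/100$. Then $T$ splits into *clusters* of diameter at most $v/200$, at distances greater than $\Delta_m$ from one another.

Take a cluster $C$, with one of its points as the origin. Let $H^*$ be the copy of $H$ with centre $z^*=(1/3,\sqrt3/2)$ and one side on the horizontal axis. The origin lies on that side, at distance $1/6$ from the nearer end. Put $r^*=|z^*|=0.9279\ldots$

Rotate $H^*$ about the origin through a uniform random angle. A given client outside $C$ comes within $v$ of the line through a given side with probability at most $\pi^{-1}\arccos(1-2\mu)\le\sqrt\mu$. Since $6k\sqrt\mu<1$, we may choose the axes so that all clients outside $C$ are further than $v$ from the boundary of $H^*$. Let $X$ be the set of those lying inside $H^*$.

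Put $\mathbf d=(v/2,-v/50)$. Let $B_+$ and $B_-$ be the discs of radius $v/200$ about $z^*+\mathbf d$ and $z^*-\mathbf d$. Consider a copy of $H$ whose orientation differs from that of $H^*$ by at most $v/200$. Since $3v/200<v/50$, it meets $T$ in $X\cup C$ if its centre is in $B_+$, and in $X$ if its centre is in $B_-$. Also, $\mathbf d\cdot z^*/r^*>0.16v$. It follows that, for all $t\in C$,

$$r^*+0.14v\le|z-t|\le0.95\quad(z\in B_+),\qquad 0.9\le|z-t|\le r^*-0.14v\quad(z\in B_-).\tag{8}$$

Let $\mathcal E_\pm$ be the event that $\Lambda$ has such an orientation and has a point in $B_\pm$. These two events are disjoint. They have the same positive probability, which depends only on $v$. On $\mathcal E_+$, translate the facility in $B_+$ by $-2\mathbf d$. On $\mathcal E_-$, translate the facility in $B_-$ by $2\mathbf d$. In both cases the facility keeps its clients.

This leaves the intensity unchanged, and for clients in $X$ the two changes cancel. So only clients $t\in C$ are affected. The effect on each is $\Pr[\mathcal E_+](\psi_--\psi_+)$, where $\psi_\pm$ is uniform on $B_\pm-t$.

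It remains to make the effect independent of $T$. Let $\beta$ be one tenth of the smallest possible value of $v$. Let $\nu_-$ and $\nu_+$ be uniform on the annuli $r^*-\beta\le|u|\le r^*$ and $r^*\le|u|\le r^*+\beta$. By (8), Lemma 3 supplies, for each client separately, effects proportional to $\nu_--\psi_-$ and to $\psi_+-\nu_+$.

In total we have at most $3k$ variations: one per cluster and two per client. As $v$ takes finitely many values, they can all be scaled to a common coefficient $\varepsilon>0$ that depends only on $k$. Use each with probability $1/(3k)$, and use the honeycomb otherwise. Every client then has the density

$$\xi=\xi_0+\frac{\varepsilon}{3k}(\nu_--\nu_+).$$

This does not depend on $T$, and its mean radius is smaller than that of $\xi_0$. □

Let $\mathcal C_k$ be the family of all $k$-client inequalities and all inequalities (3) with $q\le k$. In the latter, $p$ is unrestricted.

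**Theorem 2** *For every fixed $k$ there is a $\gamma_k>0$ such that, under (2), almost surely, the bound obtained by adding $\mathcal C_k$ to (1) is at most $(\lambda-\gamma_k+o(1))L^2$. A positive fraction of the gap therefore remains.*

**Proof.** On the annulus $\sqrt3/2<|u|<0.9$ we have $0<\xi_0<\eta_0$. So, for all the profiles of Proposition 1, the right-hand side of (7) is at least some absolute constant $c_1\in(0,1]$. Take the profile for $k'=\lceil k/c_1\rceil$ clients, and write its cost as $\lambda-2\gamma_k$. Apply Lemma 1 with $2\delta\le\gamma_k$. The point obtained has the required cost and satisfies all $k'$-client inequalities.

It remains to check (3) when $q\le k$ and $p>k'$. Using the assignment equations, (3) can be written as

$$\frac1r\sum_{(i,j)\in(I\times T)\setminus E}x_{ij}+\frac1{q-r}\sum_{(i,j)\in E}(y_i-x_{ij})\ \ge\ 1.$$

By (7), the left-hand side is at least $c_1p/q\ge1$. □

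### 4.4 Branch-and-cut

**Theorem 3** *Fix $k$. Under (2), almost surely, every branch-and-cut tree that proves optimality using cuts from $\mathcal C_k$ and branching on $y$ variables has $(n/K)^{\Omega(K)}$ leaves. The implied constant depends only on $k$.*

**Proof.** At each leaf, the relaxation is infeasible or has value at least OPT. Take $\delta$ as in the previous proof. Given a transversal $O$, descend the tree, choosing the branch $y_i=1$ exactly when $i\in O$. Suppose that $s$ variables have been fixed to 1 at the leaf reached.

Take the point constructed for $O$ in the previous proof, and raise these $s$ variables to 1. The result is feasible at the leaf, satisfies $\mathcal C_k$, and costs at most $(\lambda-\gamma_k+o(1))L^2+fs$. By (6), we have $s\ge s_0:=\gamma_kL^2/(2f)$ for large $n$.

Now choose $O$ uniformly at random. Each square contains at least $\delta^2n/(8L^2)$ points, so any given leaf is reached with probability at most $(8L^2/(\delta^2n))^{s_0}$. The number of leaves is at least the reciprocal of this. □

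## 5 Closing the Gap via Disjunctive Arguments

Let $M_\ell$ be the set of points $(x,y)$ with the following property. For every $T\subseteq J$ with $|T|\le\ell$, and every $\sigma:T\to I$, there are a number $\pi_\sigma\ge0$ and a point $(x^\sigma,y^\sigma)$ satisfying (1), such that:

- $\pi_\emptyset=1$ and $(x^\emptyset,y^\emptyset)=(x,y)$;
- $x^\sigma_{\sigma(t),t}=1$ for all $t\in T$;
- if $|T|<\ell$ and $t\notin T$, then, summing over all extensions $\sigma'$ of $\sigma$ to $T\cup\{t\}$,

$$\pi_\sigma\,(1,x^\sigma,y^\sigma)=\sum_{\sigma'}\pi_{\sigma'}\,(1,x^{\sigma'},y^{\sigma'}).\tag{9}$$

In the variables $\pi_\sigma(1,x^\sigma,y^\sigma)$, this is a linear system of size $n^{O(\ell)}$. The set $M_1$ is the closure of (1) under the multiple-choice disjunctive cuts of [11]. Level $\ell$ of the Sherali–Adams hierarchy is contained in $M_\ell$: take $\pi_\sigma(1,x^\sigma,y^\sigma)$ to be the linearisation of $(1,x,y)\prod_{t\in T}x_{\sigma(t),t}$.

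### 5.1 One round

**Theorem 4** *There is an absolute constant $\gamma>0$ such that, under (2), almost surely, every point of $M_1$ costs at least $(R+\gamma-o(1))L^2$.*

**Proof.** Let $t$ be a client at distance at least 6 from the boundary of $Q$. We claim that, for some absolute constant $c>0$, every point satisfying (1) with $x_{it}=1$ for some $i$ also satisfies

$$e_t+w\sum_{j:\,|j-t|\le6}e_j\ \ge\ c.\tag{10}$$

Being linear, (10) then holds on $M_1$. Multiplying it by $w$ and summing over $t$ gives $w\sum_je_j=\Omega(L^2)$, and (5) completes the proof.

If $|i-t|>2$, then $e_t>1$. Otherwise, let $\Delta=w\sum_{|j-i|\le4}e_j$, and assume that $\Delta\le1$. Summing the inequalities $e_j\ge\sum_{i'}(R-|i'-j|)^+y_{i'}-R$ and using (E2), we see that the facilities within distance 3 of $i$ have total $y$-value $O(1)$.

Fix a small $\varepsilon>0$, and call $i'\ne i$ *near* if $|i'-i|\le2R-4\varepsilon$. Since $y_i=1$, we have $y_i-x_{ij}=\sum_{i'\ne i}x_{i'j}$. So each client $j$ within $R-\varepsilon$ of $i$ satisfies

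$$e_j\ge\varepsilon\sum_{i'\ne i:\ |i'-j|\le R-\varepsilon}y_{i'}.$$

A near facility $i'$ occurs in this sum for all clients within $\varepsilon$ of the midpoint of $i$ and $i'$. Hence the near facilities have total $y$-value at most $\Delta/\varepsilon^3$.

The clients with $R+\varepsilon<|j-i|\le R+2\varepsilon$ have total weight between $5\varepsilon$ and 1. At most $\Delta/\varepsilon$ of this weight is assigned over a distance greater than $R+\varepsilon$, and at most $\Delta/\varepsilon^3$ is assigned to near facilities. For any other facility, the clients of the annulus within $R+\varepsilon$ of it lie in a lens of area $O(\varepsilon^{3/2})$. Therefore

$$5\varepsilon\le\Delta/\varepsilon+\Delta/\varepsilon^3+O(\varepsilon^{3/2}).$$

For a small enough constant $\varepsilon$, this gives $\Delta\ge\varepsilon^4$, which proves the claim. □

### 5.2 Two geometric lemmas

Let $g(s)=\min\{s,1\}$. The first lemma bounds the cost of a cell linearly in its number of sides. This is the classical route to Fejes Tóth's theorem (see [9, 14, 7]). We include a proof of the form that we need.

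**Lemma 4** *There is a $\kappa>0$ such that every convex $m$-gon $P$ with the origin in its interior satisfies*

$$f+\int_P\big(g(|u|)-\lambda\big)\,du\ \ge\ \kappa(6-m).$$

**Proof.** Let $G(r)=\int_1^r(g(s)-\lambda)s\,ds$. Then $G(0)=\lambda/2-1/3>0$, and $G$ is negative exactly on an interval $(r_0,1)$. In polar coordinates, the integral over $P$ equals $-2\pi G(0)$ plus one term

$$\int_\Theta G(h\sec\theta)\,d\theta\tag{11}$$

for each side. Here $h$ is the distance to the line through the side, and $\Theta$ is an interval in $(-\pi/2,\pi/2)$.

For $0<h\le1$, let $\Psi(h)$ be the value of (11) when $\Theta=[-\arccos h,\arccos h]$. As $G(1)=0$, differentiation gives

$$\Psi'(h)=2\sqrt{1-h^2}\left(\int_0^1\sqrt{h^2+(1-h^2)t^2}\,dt-\lambda\right).$$

The bracket is strictly increasing in $h$ and vanishes at $h=\sqrt3/2$. So $\Psi$ has its minimum there. Call this minimum $-\kappa$. Since $\Psi(1)=0$, we have $\kappa>0$.

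We claim that (11) is always at least $-\kappa$. If $h\ge1$, it is non-negative. If $r_0\le h<1$, it is at least $\Psi(h)$. If $h<r_0$, the integrand is negative on two symmetric intervals, and (11) is least when $\Theta$ is one of them or their convex hull. The convex hull gives $\Psi(h)$. A single interval gives

$$\int_{r_0}^1G(r)\frac{h\,dr}{r\sqrt{r^2-h^2}},$$

which decreases with $h$ and so is at least $\Psi(r_0)/2$. This proves the claim.

Thus the integral over $P$ is at least $-2\pi G(0)-m\kappa$, with equality for $P=H$. By (4), $2\pi G(0)+6\kappa=f$. □

The second lemma says that one more facility cannot pay for itself where the open facilities already cover the plane almost as well as the honeycomb does.

**Lemma 5** *Let $\tau=10^{-4}$. Suppose that every point within distance 1 of $z$ is within $1+2\tau$ of the finite set $S$. Then*

$$\int\big(g(d(u,S))-|u-z|\big)^+du\ \le\ 0.789\ <\ f.$$

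**Proof.** Let $C_a(u)=(1-|u-a|)^+$. The integrand equals $C_z-\min\{C_z,\max_{a\in S}C_a\}$, and $\int C_z=\pi/3$. For a unit vector $e$, integrating the areas of the level sets gives

$$\omega:=\int\min\{C_z,C_{z+e}\}=\int_{1/2}^1\Big(2s^2\arccos\tfrac1{2s}-\sqrt{s^2-\tfrac14}\Big)ds=\frac{2\pi}9-\frac{\sqrt3}3+\frac{\ln(2+\sqrt3)}{12}.$$

Suppose first that the hypothesis holds with $\tau=0$. Some $a\in S$ lies on a segment from $z$ to $z+e$, with $|e|=1$. By convexity of the norm, $C_a\ge\min\{C_z,C_{z+e}\}$. This removes $\omega$ from the integral, within the unit disc about $z+e$.

Put $z'=z-e/2$. Some $b\in S$ lies on a segment from $z'$ to $z'+e'$, with $|e'|=1$. Both $C_z$ and $C_b$ are at least

$$\min\big\{(\tfrac12-|u-z'|)^+,\ (\tfrac12-|u-z'-e'/2|)^+\big\}.$$

This function has integral $\omega/8$, and it vanishes on the unit disc about $z+e$. So the integral in the lemma is at most $\pi/3-9\omega/8=0.78785\ldots$

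In general, $a$ and $b$ must first be moved by at most $2\tau$. This changes the estimate by at most $2\pi\tau<0.0007$. □

### 5.3 A fixed level closes the whole gap

A point of $M_\ell$ behaves like a random integer solution as long as we inspect only boundedly many clients at a time. We will use a sparse sample of clients to discover a set $S$ of open facilities, and apply Lemma 4 to its Voronoi cells. The difficulty is that a sample of bounded density has a constant sampling error. Lemma 5 removes this error altogether wherever the sampled clients are served nearby. Elsewhere, we charge the error to the part of the assignment cost that $g$ ignores.

**Theorem 5** *There is an absolute constant $\ell$ such that, under (2), almost surely, every point of $M_\ell$ costs at least $(\lambda-o(1))L^2$. Hence $M_\ell$ and level $\ell$ of the Sherali–Adams hierarchy both give the bound $(1-o(1))\,\mathrm{OPT}$.*

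**Proof.** We choose absolute constants in the following order.

- $\tau=10^{-4}$, $\delta=\tau/2$ and $D=2+16f/\delta^2$. "Square" means a square of the $\delta$-grid. Squares have diameter at most $\tau$.
- $N_0$ bounds the number of squares within distance 2 of a square, and $\beta=\tau/(8N_0)$.
- We partition the plane into congruent *tiles* of diameter at most $\beta$. Then $N_1$ bounds the number of tiles within distance 1 of a square, and $N=\lceil N_1/\beta\rceil$.
- $\ell-1$ is $N+1$ times an upper bound on the number of squares meeting a disc of radius $4D+10$.

Let $W_s$ be the weight of a square $s\subseteq Q$. For large $n$, these weights are at least $\delta^2/8$ and within a factor 2 of one another. In each such square, draw $N+1$ clients independently and uniformly. Call them *probes*, and call the first one the *sentinel* of the square.

Fix $(x,y)\in M_\ell$. Consider an affine function of the variables whose coefficients depend on the assignment $\varphi$ of a set $T$ of at most $\ell$ clients. Its *expectation* $\mathbb E$ is obtained by evaluating it at $\varphi=\sigma$ and $(x^\sigma,y^\sigma)$, averaging over $\sigma:T\to I$ with weights $\pi_\sigma$, and then averaging over the choice of probes. We write $\Pr$ for the expectation of an indicator.

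By (9), enlarging $T$ to at most $\ell$ clients does not change the expectation. So we may take expectations in any inequality whose terms together depend on at most $\ell$ clients. Each inequality treated in this way below involves only the probes of squares meeting one disc of radius $4D+10$, and at most one other client.

Define

$$S=\{\varphi(t):\ t\text{ is a probe and }|\varphi(t)-t|\le D\},$$

$$h(u)=g(d(u,S)),\qquad \rho_{ij}=(h(j)-|i-j|)^+,$$

with $h=1$ if $S$ is empty. The value $h(u)$ depends only on probes within $D+1$ of $u$. Let

$$Z=w\sum_{i,j}(|i-j|-1)^+x_{ij}.$$

Since $|i-j|\ge h(j)-\rho_{ij}+(|i-j|-1)^+$, we have

$$\mathrm{cost}(x,y)\ \ge\ f\sum_iy_i+w\sum_j\mathbb E\,h(j)-w\sum_{i,j}\mathbb E[\rho_{ij}x_{ij}]+Z.\tag{12}$$

Let $d_s$ be the distance from the sentinel of $s$ to its facility. Sentinels are uniform in their squares, so

$$\sum_sW_s\,\mathbb E(d_s-1)^+=Z.\tag{13}$$

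Call a square $s$ *safe* if every square $s'$ within distance 2 of it lies in $Q$ and has $d_{s'}\le1+\tau$. A client is safe if its square is.

*Step 1: safe clients.* For every facility $i$,

$$w\sum_j[j\text{ safe}]\,\rho_{ij}\ \le\ f\,[i\notin S].\tag{14}$$

Indeed, if $i\in S$, then every $\rho_{ij}$ is zero. If a safe client has $\rho_{ij}>0$, then it is within distance 1 of $i$. Every point within distance 1 of $i$ is then within $1+2\tau$ of $S$. By Lemma 5 and (E2), the left-hand side of (14) is at most $0.789+o(1)\le f$.

Now $x^\sigma_{ij}\le y^\sigma_i$, and $y_i^\sigma=1$ whenever $i\in S$. Multiplying (14) by $y_i$ and taking expectations therefore gives

$$w\sum_j\mathbb E\big[[j\text{ safe}]\,\rho_{ij}x_{ij}\big]\ \le\ f\big(y_i-\Pr[i\in S]\big).\tag{15}$$

*Step 2: unsafe clients.* We use a leave-one-out argument, as in Good's estimate of unseen mass [13]. Fix a square $s\subseteq Q$ and draw a further uniform client $j$ from it. Consider $j$ and the $N$ probes of $s$ other than the sentinel. Call one of these $N+1$ draws *lonely* if its facility is within distance 1 of it, and no other draw has its facility in the same tile. At most $N_1$ draws are lonely.

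Suppose that $j$ is not lonely. Then either $|\varphi(j)-j|>1$, or some probe has its facility within $\beta$ of $\varphi(j)$. In the second case that facility belongs to $S$, since $1+\tau+\beta\le D$. So in all cases

$$\rho_{\varphi(j),j}\le\beta+[j\text{ lonely}].$$

The $N+1$ draws are exchangeable given the sentinels. Their order affects neither the weights $\pi_\sigma$ nor the safety of $s$. Hence

$$\mathbb E\big[[s\text{ unsafe}]\,\rho_{\varphi(j),j}\big]\le\Big(\beta+\frac{N_1}{N+1}\Big)\Pr[s\text{ unsafe}]\le2\beta\Pr[s\text{ unsafe}].$$

The squares within distance 2 of the boundary of $Q$ have total weight $O(L)$. For the others, a union bound and (13) apply, so

$$\sum_sW_s\Pr[s\text{ unsafe}]\le2N_0\sum_sW_s\Pr[d_s>1+\tau]+O(L)\le\frac{2N_0Z}\tau+O(L).$$

By the choice of $\beta$,

$$w\sum_{i,j}\mathbb E\big[[j\text{ unsafe}]\,\rho_{ij}x_{ij}\big]\le Z/2+O(L).\tag{16}$$

The function $u\mapsto\mathbb E\,h(u)$ is 1-Lipschitz on each unit disc, and hence everywhere. Substituting (15) and (16) into (12), and using (E2), we obtain

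$$\mathrm{cost}(x,y)\ \ge\ f\sum_i\Pr[i\in S]+\int_Q\mathbb E\,h(u)\,du+Z/2-o(L^2).\tag{17}$$

*Step 3: filling large holes.* Form $S^+$ by adding to $S$ the centre of every square that lies outside $Q$ or has $d_s>D$. By (13) and the choice of $D$,

$$f\sum_{s\subseteq Q}\Pr[d_s>D]\le\frac{8fZ}{\delta^2(D-1)}\le Z/2.$$

Let $X$ consist of $I$ and the centres of all squares. Since $h(u)\ge g(d(u,S^+))$, inequality (17) gives

$$\mathrm{cost}(x,y)\ \ge\ f\sum_{a\in X\cap Q}\Pr[a\in S^+]+\int_Q\mathbb E\,g(d(u,S^+))\,du-o(L^2).\tag{18}$$

*Step 4: a local form of Euler's formula.* Every point of the plane is within $D+1$ of $S^+$, and each unit disc contains $O(1)$ points of $S^+$. For $a\in X$, let $V_a$ be the Voronoi cell of $a$ in $S^+$, or the empty set if $a\notin S^+$. A non-empty $V_a$ is a polygon with $O(1)$ sides. It lies within $D+1$ of $a$, and is determined by the points of $S^+$ within $2D+2$ of $a$.

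If $v$ is a vertex of $V_a$ with exterior angle $\theta$, set $b(a,v)=3\theta/\pi-1$. Otherwise set $b(a,v)=0$. For each $a$, only finitely many points $v$ can occur as vertices. The exterior angles of an $m$-gon sum to $2\pi$, so its values $b(a,v)$ sum to $6-m$. Lemma 4 therefore reads

$$f\,[a\in S^+]+\int_{V_a}\big(g(|u-a|)-\lambda\big)\,du\ \ge\ \kappa\sum_vb(a,v).\tag{19}$$

If $m'\ge3$ cells meet at $v$, their exterior angles there sum to $(m'-2)\pi$, and their values $b(a,v)$ sum to $2m'-6$. So, for every $v$,

$$\sum_{a\in X}b(a,v)\ \ge\ 0.\tag{20}$$

Inequalities (19) and (20) depend only on probes within $4D+4$ of $a$ and $v$, respectively. We may thus take expectations in each.

Sum the expectation of (19) over $a\in X\cap Q$, and group the right-hand side by $v$. If $v\in Q$ is further than $D+1$ from the boundary, its group contains all the non-zero terms of (20), and so is non-negative. The other terms have $a$ within $2D+2$ of the boundary, and they total $O(L)$ in absolute value. On the left-hand side, the cells with centres in $Q$ cover exactly $Q$, apart from a strip of bounded width along its boundary. We conclude that

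$$f\sum_{a\in X\cap Q}\Pr[a\in S^+]+\int_Q\mathbb E\,g(d(u,S^+))\,du\ \ge\ \lambda L^2-O(L).$$

Together with (18), this proves the theorem. □

We remark that Step 4 relies on the consistency conditions (9). They give $\mathbb E\,b(a,v)$ the same value in (19) as in (20). A point that merely satisfies all $k$-client inequalities may use unrelated distributions for different client sets, and Proposition 1 exploits that freedom.

The median problem of [2] has no fixed costs, and has the extra constraint $\sum_iy_i\le K$. The same level suffices for it.

**Corollary 1** *Consider the Euclidean $K$-median problem on $n$ uniform random points in a square, with $K\to\infty$ and $K=o(n/\log n)$. With $\ell$ as in Theorem 5, the level-$\ell$ Sherali–Adams bound is almost surely $1-o(1)$ times the optimum.*

**Proof.** Scale so that $L^2=AK$. By Theorem 5, every point of the relaxation has assignment cost at least $\lambda L^2-fK-o(L^2)=(2\lambda/3-o(1))L^2$. The honeycomb solution of Section 3 attains this value. After dilating its hexagons by a factor $1+o(1)$, it uses at most $K$ facilities. □

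## 6 Conclusion

In the random Euclidean model (2), no fixed bound on the number of clients in a cut is enough to close the integrality gap, yet a fixed level of consistent multiple-choice disjunctions is enough. The 3-client and odd cycle inequalities have no asymptotic effect, whereas a single round of disjunctive cuts does.

Several questions remain. The first is the smallest level for which Theorem 5 holds; we have not excluded $\ell=1$ or $\ell=2$. Second, Theorem 2 does not cover the inequalities (3) when $q$ grows with $n$. Third, we do not know whether Theorem 1 extends to five clients. At the disc profile, the inequalities (3) with $q=2$ concern the area covered an odd number of times by an odd number of equal discs, which is the subject of the odd area problem [16]. Finally, our proof relies on knowing the optimal tessellation. It would be interesting to know whether a fixed level is also asymptotically exact in three dimensions.
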